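# Model Rank Plus Input Dimension: The Recovery Threshold of Gradient Flow on Wide Tanh Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear stability hypothesis predicts that nonlinear training can recover a target once the sample size reaches its model rank. For $k$ tanh neurons in dimension $d$, this rank is $k(d+1)$ at every network width. We test the prediction on unregularized gradient flow from Gaussian initialization of standard deviation $m^{-\gamma}$, $1/4<\gamma<1/2$, as the width $m\to\infty$ with the training set fixed. We prove that training follows an explicit greedy path whenever that path is nondegenerate: finitely many neurons grow, one at a time, and all the others add up to a linear function. This linear function costs exactly $d$ samples. Along nondegenerate paths, almost no target is recovered from fewer than $k(d+1)+d$ samples, whatever the inputs. Conversely, in sufficiently high dimension, every target with linearly independent weights is recovered from exactly $k(d+1)+d$ samples on an open set of inputs. On the same inputs, deleting the last sample destroys recovery for almost every nearby target. For a single neuron, the threshold is $2d+1$ in every dimension.

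## 1 Introduction

A wide network has far more parameters than training points, yet it sometimes reproduces a simple target exactly. At which sample size does this begin? Zhang et al. [1] proposed the *model rank* of the target, the smallest dimension of the tangent function space over all parameters representing it. They proved that the target becomes linearly stable at this sample size, and hypothesized that nonlinear training prefers linearly stable solutions. In two-layer tanh networks the model rank does not grow with the width, a property they call free expressiveness. Their overparameterized networks, however, recovered the target somewhat later than predicted. How close training can come to the model rank was left open [1, Section 5.3].

Later work in this framework gives local guarantees. The model rank is the least sample size at which some training set allows recovery in a linearized model [2]. Gradient flow started near the target recovers it at sample sizes that depend on the width [3]. Experiments in [4] suggest that recovery at the model rank itself needs exceptional initializations, and that a few neurons dominate a wide network. For other activations, exact recovery has been proved for regularized ReLU networks [5], and a high-dimensional threshold has been conjectured for gradient flow on quadratic networks [6]. We know of no earlier result that locates, to a single sample, the recovery transition of unregularized training on a wide tanh network from random initialization.

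In this work we find that transition at the model rank plus the input dimension. The hypothesis is thus right that width is free, but its count is short by $d$. The reason is that the unused neurons are negligible one by one, while together they form a trainable linear model.

Our description of the dynamics builds on greedy and saddle-to-saddle learning [7, 8, 9]. The alternation of waiting and growth steps is a version of the alternating gradient flows of Kunin et al. [10], who prove its validity for diagonal linear networks. Related rigorous analyses treat ReLU networks on orthogonal data [11] and the first escape of homogeneous networks [12]. Those limits are driven by vanishing initialization. Here the width diverges, the small neurons carry an output of order one, and Gaussian extreme values decide which neurons grow.

Section 2 defines recovery. Section 3 identifies the infinite-width dynamics, and Section 4 derives the threshold. All proofs are in the appendices.

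## 2 Recovery by training

Consider the network
$$f_\theta(x)=\sum_{i=1}^m a_i\tanh(w_i\cdot x),\qquad \theta_i=(a_i,w_i)\in\mathbb R^{d+1}.$$
The training inputs are the rows of $X\in\mathbb R^{n\times d}$, always assumed to have rank $d$, and the labels are $y\in\mathbb R^n$. All parameters follow the gradient flow of $\frac12|y-f_\theta(X)|^2$. They are initialized independently from $N(0,\varepsilon^2)$, where
$$\varepsilon=m^{-\gamma},\qquad 1/4<\gamma<1/2 .$$
Training stops at the first time $T_\eta$ at which the loss is at most $\eta$, with output $f_{m,\eta}$. We write $f_{m,0}$ for the limit as $t\to\infty$ without stopping, and $\|\cdot\|$ for the supremum norm on the unit ball.

**Definition 1 (recovery).** Let $y=f^*(X)$. The target $f^*$ is *recovered with probability at least $p$* if
$$\lim_{\zeta\downarrow0}\ \liminf_{\eta\downarrow0}\ \liminf_{m\to\infty}\ \mathbb P\big(T_\eta<\infty,\ \|f_{m,\eta}-f^*\|<\zeta\big)\ge p .$$
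It is *missed with probability at least $p$* if the same holds with $\|f_{m,\eta}-f^*\|>\zeta$.

In both cases the training data are fitted. A *$k$-neuron target* is $f_{\theta^*}$ with $\theta^*\in\mathbb R^{k(d+1)}$, where $a_l^*\ne0$, $w_l^*\neq0$, and $w_l^*\ne\pm w_{l'}^*$ for $l\neq l'$. By [1], its model rank at every width $m\ge k$ is
$$R=k(d+1),$$
and it is linearly stable for almost all inputs once $n\ge R$.

## 3 A greedy path through the rank hierarchy

Since $\tanh t=t-t^3/3+\cdots$, the small neurons fit linear functions at rate $m\varepsilon^2\to\infty$. Their total nonlinear output is $O(m\varepsilon^4)\to0$. This suggests removing the linear functions from the problem.

Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the complement of the column space of $X$. For a tuple $\xi=(\xi_1,\dots,\xi_j)$ of $j\ge0$ neurons, define
$$\Phi(a,w)=aP\tanh(Xw),\qquad r(\xi)=Py-\sum_{i\le j}\Phi(\xi_i),\qquad L_j(\xi)=\tfrac12|r(\xi)|^2 .$$
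Let $F_\xi$ be $f_\xi$ plus the linear least-squares fit to $y-f_\xi(X)$. To leading order, an additional small neuron ascends the quartic form
$$U_\xi(a,w)=-\frac a3\sum_{i=1}^n r_i(\xi)\,(w\cdot x_i)^3 .$$
A *peak* of a quartic form is a local maximum on the unit sphere with positive value and nondegenerate Hessian.

**Lemma 1 (escape orbit, see Appendix A for proof).** *Let $\xi^*$ be a nondegenerate local minimum of $L_j$, with $j=0$ allowed, and let $u$ be a peak of $U_{\xi^*}$. Exactly one orbit $(\xi,\theta)$ of $-\nabla L_{j+1}$ satisfies $(\xi,\theta)\to(\xi^*,0)$ and $\theta/|\theta|\to u$ as $t\to-\infty$.*

**Definition 2 (greedy path).** Start from the empty tuple $\xi^0$. Require that $U_{\xi^0}$ attains its maximum on the sphere only at a pair of peaks $\pm u^1$. Given $\lambda_1>\lambda_2>\cdots\to0$, place *seeds* at the points $\lambda_iu^1$. For $j=0,1,\dots$, repeat two steps.

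* **Waiting.** All remaining seeds follow $\dot z=\nabla U_{\xi^j}(z)$ until the first blow-up. Require that this occurs in finite time, for exactly one seed, whose direction tends to a peak $u^{j+1}$. Remove that seed.
* **Growth.** Follow the escape orbit from $\xi^j$ in direction $u^{j+1}$. Require that it converges to a point $\xi^{j+1}$. If $L_{j+1}(\xi^{j+1})=0$, stop and set $K=j+1$. Otherwise require that $\xi^{j+1}$ is a nondegenerate local minimum.

The path is *regular* if all requirements hold and it stops. Its *output* is $F_{\xi^K}$.

**Theorem 1 (infinite-width limit, see Appendix B for proof).** *Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process, and put*
$$\lambda_i=\big(1+\log(\Gamma_i/\Gamma_1)\big)^{-1/2}.$$
*For any training set, the initializations at all widths can be coupled with $\lambda$ so that the following holds almost surely on the event that the greedy path is regular. For small $\eta>0$ and large $m$, the time $T_\eta$ is finite, all but $K$ neurons have norm $O(\varepsilon\log m)$ on $[0,T_\eta]$, and*
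$$\lim_{\eta\downarrow0}\limsup_{m\to\infty}\|f_{m,\eta}-F_{\xi^K}\|=0 .$$
*If moreover $Dr(\xi^K)$ maps onto the range of $P$, then $f_{m,0}$ exists for large $m$, interpolates the data, and converges to $F_{\xi^K}$.*

Our initialization scales lie on the linear side of the phase diagram in [13]. That diagram measures the relative motion of the whole parameter vector, which does not detect the growth of $K$ neurons out of $m$.

## 4 Phase transition of target recovery

The greedy path sees the labels only through $Py$, which has $n-d$ degrees of freedom. This gives a lower bound for every choice of inputs.

**Theorem 2 (loss of $d$ samples, see Appendix C.1 for proof).** *Fix any $X$ with $n<R+d$. For almost every $k$-neuron target, no regular greedy path, for any $\lambda$, outputs the target.*

The main theorem shows that this bound is attained. It makes no regularity assumption, because its proof establishes regularity on both sides of the transition.

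**Theorem 3 (phase transition at model rank plus $d$, see Appendix C.3 for proof).** *Fix nonzero $a_1^*,\dots,a_k^*$ and a positive definite $k\times k$ matrix $G$. There is $d_0$, equal to $1$ when $k=1$, with the following property.*

*Let $d\ge d_0$, and let $\theta^*$ have these output weights and input weights in $\mathbb R^d$ with Gram matrix $G$. Let $p<1$ and $\bar n\ge R+d$. Then there are a neighborhood $\Theta$ of $\theta^*$ and a nonempty open set $\mathcal X$ of input sequences $(x_1,\dots,x_{\bar n})$ such that, for every sequence in $\mathcal X$, training on its first $n$ inputs behaves as follows.*

*(i) If $R+d\le n\le\bar n$, every target $f_\theta(x)+\beta\cdot x$ with $\theta\in\Theta$ and $\beta\in\mathbb R^d$ is recovered with probability at least $p$. This includes $f_{\theta^*}$.*

*(ii) If $R+d_0\le n<R+d$, then for almost every $\theta\in\Theta$ the target $f_\theta$ is missed with probability at least $p$.*

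*For $n\le R+d$, both statements also hold for training without stopping.*

| Sample size | Target, for generic inputs [1] | Gradient flow on $\mathcal X$ |
|---|---|---|
| $R+d_0\le n<R+d$ | linearly stable | fits the data, misses the target |
| $R+d\le n\le \bar n$ | linearly stable | recovers the target |

Table 1: Linear stability and recovery by training have different thresholds.

Since $\mathcal X$ is open, independent inputs from any distribution of full support fall in it with positive probability. For a single neuron, the target is linearly stable from $n=d+1$ on. Training nevertheless misses it for $d+2\le n\le 2d$ and recovers it at $n=2d+1$.

For the family of targets in (i), which includes a linear term, no method can use fewer samples. Indeed, if $n<R+d$, the smooth map from $(\theta,\beta)$ to the labels has a fiber containing uncountably many distinct targets. A method sees the same data for all of them, so it recovers at most countably many with positive probability.

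## 5 Conclusions and discussion

In the regime studied here, we obtain three answers to questions raised in [1].

*(1) Implicit bias.* Along a regular path, training climbs the rank hierarchy one neuron at a time, with a free linear function at every level.

*(2) Free expressiveness.* A fixed training set can give exact recovery in the limit of infinite width, without noise or regularization.

*(3) Effective size of parameters.* Among regular paths, the least sample size for recovering a typical target covered by Theorem 3 is $k(d+1)+d$.

These statements have limits. Theorem 2 says nothing about irregular paths, such as those escaping to infinity. Like the optimistic sample size of [2], Theorem 3 describes the best inputs: ours lie near a $k$-dimensional subspace, and typical inputs may need more samples. We give no rate in $m$, and no explicit $d_0$ for $k\ge2$. Finally, the experiments in [1] use biases and much smaller initialization. We prove a width-independent delay of the kind observed there, but do not determine its size in that setting.

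## A Theoretical preparation

Constants $c,C>0$ may change from line to line and never depend on $m$.

A *problem* consists of a smooth odd map $\varphi$ from $\mathbb R^d$ to a Euclidean space, with $D\varphi(0)=0$, and a label vector in that space. A training set gives $\varphi(w)=P\tanh(Xw)$ with label vector $Py$. Escape orbits and greedy paths make sense for any problem, with $\Phi(a,w)=a\varphi(w)$ and $U_\xi$ the quartic Taylor term of $r(\xi)\cdot\Phi$. Locally uniformly in $\xi$,
$$L_{j+1}(\xi,\theta)=L_j(\xi)+O(|\theta|^4),\qquad -\nabla_\theta L_{j+1}(\xi,\theta)=\nabla U_\xi(\theta)+O(|\theta|^5).\tag{1}$$
Problems *converge* if all their losses $L_j$ converge in $C^\infty_{\rm loc}$. In that case (1) is uniform along the sequence.

**Proof of Lemma 1.** Write $U=U_{\xi^*}$. The Hessian of $L_{j+1}$ at $(\xi^*,0)$ is positive definite in $\xi$ and zero in $\theta$. By the center manifold theorem [14], there is a locally invariant $C^6$ graph over $\theta$ containing every solution that stays near $(\xi^*,0)$ for all $t\le0$. On this graph, $\dot\theta=\nabla U(\theta)+O(|\theta|^4)$.

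Put $\theta=\rho v$ with $|v|=1$, and rescale time by $ds=\rho^2dt$. Taylor's formula gives a $C^3$ vector field
$$\frac{d\rho}{ds}=\rho\,\big(4U(v)+O(\rho)\big),\qquad \frac{dv}{ds}=\nabla_{\mathbb S}U(v)+O(\rho),$$
where $\nabla_{\mathbb S}$ is the spherical gradient. The equilibrium $(0,u)$ is hyperbolic. Its unstable manifold is a curve transverse to $\{\rho=0\}$, and the half with $\rho>0$ is the required orbit.

A solution with $\rho>0$ staying near $(0,u)$ for all $t\le0$ has $\int_{-\infty}^0\rho^2dt=\infty$. Otherwise $\log\rho$ would be bounded, which contradicts the finiteness of the integral. Such a solution therefore lies on the unstable curve. ∎

The proof also gives the following characterization.

$(\ast)$ *If a solution has $\theta\ne0$ and $(\xi,|\theta|,\theta/|\theta|)$ stays sufficiently close to $(\xi^*,0,u)$ for all $t\le0$, then it is the escape orbit, and $|\theta|$ increases strictly for $t\le 0$.*

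**Lemma 2 (growth near a peak).** *Let $u$ be a peak of $U$, and let $\kappa>0$ be small. Suppose that on an interval starting at $0$,*
$$|\dot\theta-\nabla U(\theta)|\le\kappa|\theta|^3+\mu(t)|\theta|,\qquad \mu\ge0,\quad \textstyle\int\mu\le\kappa,$$
*and that $v=\theta/|\theta|$ satisfies $|v(0)-u|\le\kappa$. Then $|v-u|\le C\kappa$ throughout, and for $s\le t$,*
$$|\theta(s)|\le2|\theta(t)|,\qquad t-s\le C|\theta(s)|^{-2},\qquad \int_0^t|\theta|^4\le C|\theta(t)|^2 .$$
*Here $C$ depends only on $U$ and $u$.*

*Proof.* Near $u$ we have $\frac d{dt}|v-u|\le-|\theta|^2(c|v-u|-\kappa)+\mu$, which gives the first claim. Then $\rho=|\theta|\exp\int_0^t\mu$ satisfies $\dot\rho\ge c\rho^3$. Integrate $\dot\rho\ge0$, $(\rho^{-2})'\le-2c$ and $(\rho^2)'\ge2c\rho^4$. ∎

**Lemma 3 (blow-up time).** *Let $\tau(z)\in(0,\infty]$ be the blow-up time of $\dot z=\nabla U(z)$, and let $U_{\max}>0$ be the maximum of $U$ on the sphere. Then $\tau$ is homogeneous of degree $-2$ and lower semicontinuous in $(U,z)$. It satisfies*
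$$\tau(z)\ge(8U_{\max}|z|^2)^{-1},$$
*with equality exactly when $z/|z|$ is a maximizer. The pairs $(U,z)$ for which the direction tends to a peak form an open set. On this set, $\tau$ is finite and smooth, and the limiting peak is continuous.*

*Proof.* Let $v(s)$ be the spherical gradient ascent from $z/|z|$. Polar coordinates give
$$\tau(z)=|z|^{-2}\int_0^\infty\exp\Big(-8\int_0^sU(v)\Big)\,ds .$$
The first claims follow, using Fatou's lemma for semicontinuity. A peak is a hyperbolic sink. Its basin is therefore open in $(U,z)$, and there the derivatives of $v(s)$ in $(U,z)$ are locally bounded, uniformly in $s$. We may thus differentiate under the integral. ∎

For a subspace $V\subset\mathbb R^d$, let $E_\delta(a,w)=(a,w_V+\delta w_{V^\perp})$, acting on each neuron. Given a problem $\mathcal P$, let $\mathcal P|_V$ be its restriction to weights in $V$, and let $\mathcal P\circ E_\delta$ be the problem with features $\Phi\circ E_\delta$. The case $V=\mathbb R^d$ of the next lemma covers ordinary perturbations.

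**Lemma 4 (stability of growth).** *Let $\mathcal P_\nu\to\mathcal P$ and $0<\delta_\nu\to0$. Write $E=E_{\delta_\nu}$ and $\mathcal Q_\nu=\mathcal P_\nu\circ E$. Let $\xi^*$ be a nondegenerate local minimum of $L_j$ for $\mathcal P$, with weights in $V$. Suppose the escape orbit of $\mathcal P|_V$ from $\xi^*$ along a peak $u$ converges to $\xi^+$. Assume one of the following.*

*(a) $\xi^+$ is a nondegenerate local minimum for $\mathcal P$.*

*(b) $\xi^+$ has zero loss and is nondegenerate for $\mathcal P|_V$, and the losses of all $\mathcal P_\nu$ satisfy $|\nabla L_{j+1}|^2\ge cL_{j+1}$ in a fixed neighborhood of $\xi^+$.*

*Then for large $\nu$, the problem $\mathcal Q_\nu$ has a nondegenerate local minimum $\xi^*_\nu$ with $E\xi^*_\nu\to\xi^*$. Its quartic form tends to $U_{\xi^*}\circ E_0$ and has a peak $u_\nu\to u$. The corresponding escape orbit converges to a point $\xi_\nu^+$ with $E\xi_\nu^+\to\xi^+$. In case (a), $E\xi_\nu^+$ is the unique critical point of $\mathcal P_\nu$ near $\xi^+$, a nondegenerate minimum. In case (b), it has zero loss.*

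*Proof.* The vector $u$ is also a peak of $U_{\xi^*}\circ E_0$, since turning it by an angle $t$ into $V^\perp$ multiplies the value by $\cos^4t$. The implicit function theorem gives $\xi_\nu^*$ and $u_\nu$.

Let $(\xi,\theta)$ be the escape orbit of $\mathcal Q_\nu$. Fix a small $\kappa$ and then a small $\rho_0$. While $|\theta|\le\rho_0$, monotonicity of the loss and (1) give $|E\xi-E\xi^*_\nu|\le C|\theta|^2$. Hence Lemma 2 applies to $\theta$ with the form $U_{\xi^*}\circ E_0$. Shift time so that $|\theta|$ first reaches $\rho_0$ at $t=0$. Then $|\theta(t)|^2\le C/|t|$ for $t<0$.

The vector fields governing $(E\xi,\theta)$ converge locally uniformly, and the limit field has no $V^\perp$ components. Any subsequential limit curve tends to $(\xi^*,0)$ as $t\to-\infty$, so its $V^\perp$ components vanish. By $(\ast)$, it is the escape orbit of $\mathcal P|_V$. Thus for large $\nu$, the curve $\zeta=(E\xi,E\theta)$ enters any prescribed neighborhood of $\xi^+$.

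From there, $\dot\zeta=-E^2\nabla L(\zeta)$, where $L$ is the loss of $\mathcal P_\nu$. In case (a), $\zeta$ is trapped in a small sublevel set on which $L$ is strongly convex. It converges to the minimizer because $E$ is invertible.

In case (b), $\dot L\le-c\delta_\nu^2L$ and $|\dot\zeta_{V^\perp}|\le C\delta_\nu^2\sqrt L$. So $\zeta_{V^\perp}$ moves by at most a constant times the initial value of $\sqrt L$. Nondegeneracy on $V$ keeps the other coordinates within $C(\sqrt L+|\zeta_{V^\perp}|)+o(1)$ of $\xi^+$. The curve is trapped, $L$ decays exponentially, and $\zeta$ converges. ∎

## B Details of the infinite-width limit

We prove Theorem 1. We may assume the first requirement of Definition 2. Write $U=U_{\xi^0}$ and $u=u^1$, let $\tau$ be the blow-up time for $U$, and set
$$\tau_*=\tau(u),\qquad \ell=\log m,\qquad b=\varepsilon\sqrt{2\ell},\qquad \Lambda=m\varepsilon^2,\qquad z_i=\theta_i/b .$$
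Both $\Lambda^{-1}$ and $m\varepsilon^4$ are negative powers of $m$. Replacing $\theta_i$ by $-\theta_i$ is a symmetry, so we may assume $z_i(0)\cdot u\ge0$.

**Step 1: Extreme values at initialization.** For a standard Gaussian $Z\in\mathbb R^{d+1}$, put $Y=\tau_*/(2\tau(Z))$. By Lemma 3, $Y=H|Z|^2/2$, where $H\in[0,1]$ is independent of $|Z|$ and has essential supremum $1$. Since $|Z|^2/2$ has a Gamma distribution, conditioning on $Y>x$ forces $H\to1$ in probability as $x\to\infty$. Consequently
$$\frac{\mathbb P(Y>x+x')}{\mathbb P(Y>x)}\to e^{-x'},\qquad \log\mathbb P(Y>x)\sim-x .$$

Choose $x_m\sim\ell$ with $m\,\mathbb P(Y>x_m)=1$. By the Poisson limit for exceedances [15], the decreasing order statistics of $m$ copies satisfy $Y_i-x_m\to-\log\Gamma_i$ jointly in law. Number the neurons in this order. Since $\tau(z_i(0))=\tau_*\ell/Y_i$,
$$\tau(z_1(0))\to\tau_*,\qquad \frac{\ell}{\tau_*}\big(\tau(z_i(0))-\tau(z_1(0))\big)\to\log\frac{\Gamma_i}{\Gamma_1}.\tag{2}$$

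Fix a small $c_0>0$. The following elementary facts hold with probability tending to one.

* $\max_i|z_i(0)|\le1+o(1)$, and at most $m^{1-c}$ neurons have $|z_i(0)|>c_0$.
* $\sum_i|\theta_i(0)|^4\le Cm\varepsilon^4$.
* The initial output has norm at most $1$, since it is centered with variance $O(m\varepsilon^4)$.
* At least $cm$ neurons, called the *bulk*, satisfy $\varepsilon\le|a_i(0)|\le|\theta_i(0)|\le2\varepsilon$.

By Skorokhod's representation, we may assume that (2) holds almost surely and that these facts hold for all large $m$. The rest of the argument is deterministic.

**Step 2: The linear part of the residual.** Let $r=y-f_\theta(X)$, $Q=\mathrm{Id}-P$ and $\Psi(a,w)=a\tanh(Xw)$. The residual is bounded, and
$$\dot\theta_i=g_i+D\Psi(\theta_i)^{\mathsf T}Qr,\qquad g_i=D\Phi(\theta_i)^{\mathsf T}r,$$
with $|D\Psi|\le C|\theta|$, $|D\Phi|\le C|\theta|^3$ and $|\Phi|\le C|\theta|^4$. Define
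$$I(t)=\int_0^t|Qr|,\qquad A(t)=\int_0^t\sum_i|\theta_i||g_i| .$$

A neuron is *dormant* until it is *selected* in Step 4. We argue on the maximal interval on which
$$t\le2\tau_*/b^2,\qquad I(t)\le\ell^{-1/2},\qquad |z_i|\le\ell\ \text{ for all dormant } i.\tag{3}$$
Each bound will be strictly improved, so this interval covers Steps 3 and 4.

Under (3), bulk neurons change by a relative $o(1)$. As $X^{\mathsf T}$ is injective on the range of $Q$, each of them satisfies $|D\Psi(\theta_i)^{\mathsf T}Qr|\ge c\varepsilon|Qr|$. Therefore
$$\frac d{dt}|Qr|\le-c\Lambda|Qr|+C\sum_i|\theta_i||g_i|,\qquad I\le \frac{C(1+A)}{\Lambda}.\tag{4}$$

If $c_0$ is small enough, neurons with $|z_i(0)|\le c_0$ at most double in norm. The other dormant neurons contribute at most $m^{1-c}b^4\ell^4$ to $\sum|\theta_i|^4$. Hence
$$\sum_{\rm dormant}|\theta_i|^4\le Cm\varepsilon^4 .\tag{5}$$
Dormant neurons thus contribute $O(\Lambda/\ell)$ to $A$. Step 4 shows that selected neurons stay bounded and also contribute $O(\Lambda/\ell)$. By (4), it follows that
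$$I=O(1/\ell),\qquad |Qr(t)|=o(1)\ \text{ uniformly for } t\ge1 .\tag{6}$$

**Step 3: Formation of the seeds.** All neurons are dormant in this step. Use the time $s=b^2t$, and stop when $\tau(z_1)$ reaches $\tau_*/\ell$. Taylor expansion and (5) give
$$\frac{dz_i}{ds}=\nabla U(z_i)+(B+B_i)z_i,\qquad \int|B|\,ds\le \frac C\ell,\qquad \int|B_i|\,ds\le m^{-c}.$$
Here $B$ is $b^{-2}$ times the Hessian of the quadratic form $(a,w)\mapsto a\,w\cdot X^{\mathsf T}Qr$. Its effect can be as large as the gaps in (2), but it is the same matrix for every neuron.

Fix a small ball around $u$, and call a neuron *leading* if $z_i(0)$ lies in it. By Lemma 3 and compactness, the unperturbed trajectories of the other neurons are uniformly bounded up to time $\tau_*+c$. By Grönwall's inequality, so are their true trajectories. Lemma 3 and (2) also give $z_i(0)\to u$ for each fixed $i$.

Lemma 2 keeps the leading neurons in a cone where $\tau$ is smooth, $\tau\asymp|z|^{-2}$, and $|\nabla\tau||z|\le C\tau\le C$. Since $\nabla\tau\cdot\nabla U=-1$,
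$$\tau(z_i(s))=\tau(z_i(0))-s+D_i(s),\qquad D_i(s)=\int_0^s\nabla\tau(z_i)\cdot(B+B_i)z_i ,\tag{7}$$
and $|D_i|\le C/\ell$ uniformly in $i$.

For fixed $i$, we claim that $D_i-D_1=o(1/\ell)$ uniformly in $s$. Fix $h>0$. On $s\le\tau_*-h$, both $z_i$ and $z_1$ converge uniformly to the solution started at $u$, so this part of the difference is $o(1/\ell)$. Afterwards, (7) gives $\tau(z_i),\tau(z_1)\le h+o(1)$, so the remaining part is $O(h/\ell)$. The claim follows.

Now apply (2) and (7), using the claim for finitely many $i$ and $\log\Gamma_i\to\infty$ for the rest. Every leading neuron satisfies $\tau(z_i)\ge\tau_*/(2\ell)$, so $|z_i|\le C\sqrt\ell$. Thus (3) persists, and the stopping time is $\tau_*+o(1)$.

At that time, $\ell\,\tau(z_i)/\tau_*\to\lambda_i^{-2}$ for fixed $i$, and $z_i/|z_i|\to u$ by Lemma 2. By (7), $|z_i|^2/\ell$ is uniformly small for large $i$. With $b_1=b\sqrt\ell$, we obtain
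$$\sup_i|\theta_i/b_1-\lambda_iu|\to0 .$$

**Step 4: One waiting step and one growth step.** Suppose that at a time $t_j=(\tau_*+o(1))/b^2$:

* the $j$ selected neurons $\xi$ converge to $\xi^j$;
* the dormant neurons, divided by $b_1$, converge uniformly to the remaining seeds;
* $A=O(\Lambda/\ell)$.

Step 3 establishes this for $j=0$. Let $\theta$ be the neuron whose seed blows up next, and let $\sigma$ be the length of this waiting step. The other seeds tend to zero with their index and blow up later, so they are uniformly bounded on $[0,\sigma]$.

Fix a small $\kappa$ and then a small $\rho_0$. While $|\theta|\le\rho_0$, (5) and (6) show that the training loss is $L_j(\xi)+O(|\theta|^4)+o(1)$. It is nonincreasing and $\xi^j$ is nondegenerate, so
$$|\xi-\xi^j|\le C|\theta|^2+o(1).\tag{8}$$

Fix a small $h>0$. By (6), (8) and Grönwall's inequality, the dormant neurons divided by $b_1$ follow their seeds uniformly, in the time $b_1^2(t-t_j)$, until $t'=t_j+(\sigma-h)/b_1^2$. Select $\theta$ at time $t'$. Its direction is then within $\kappa$ of $u^{j+1}$, and $|\theta|^{-2}\le Ch/b_1^2$ by Lemma 3.

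By (8), Lemma 2 now applies with $\mu=C|Qr|$. So $|\theta|$ reaches $\rho_0$ at a time $t''\le t'+Ch/b_1^2$, and $\int_{t'}^{t''}|\theta|^4\le C$. Meanwhile each rescaled dormant neuron moves by $O(h)+o(1)$.

It remains to bound the contribution of $\xi$ to $A$ on $[t_j,t'']$. Let $g=-\nabla_\xi\frac12|Pr|^2$ collect the $g_i$ of these $j$ neurons. By (8), the Hessian of $\frac12|Pr|^2$ in $\xi$ is uniformly positive definite. Its mixed derivative with any other neuron is $O(|\theta_i|^3)$. Differentiating $g$ gives
$$\frac d{dt}|g|\le-c|g|+C|Qr|+C\sum_{\rm others}|\theta_i|^6 .$$
Integrating, and using (5) and $\int|\theta|^4\le C$, yields $\int|g|=O(\Lambda/\ell)$ as required.

Shift time so that $t''=0$. The time $t'$ tends to $-\infty$, because $\theta(t')\to0$ and $|\dot\theta|\le C|\theta|$. By Arzelà–Ascoli, (5) and (6), subsequences of $(\xi,\theta)$ converge to solutions of the gradient flow of $L_{j+1}$. By (8), Lemma 2 and $(\ast)$, every such limit is the escape orbit. Continuous dependence extends the convergence to every compact time interval.

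If $j+1<K$, let $h\to0$ and $t_{j+1}-t''\to\infty$ sufficiently slowly with $m$. The three properties above then hold for $j+1$.

**Step 5: The output.** Along the last orbit, $L_K$ decreases strictly to zero. For small $\eta$, the selected neurons at time $T_\eta$ therefore converge to the point $\xi(\eta)$ of this orbit with $L_K=\eta$. The other neurons are $O(b_1)=O(\varepsilon\ell)$. By (5), they add up to a linear function plus $o(1)$, and $Qr\to0$ determines that function. Hence $f_{m,\eta}\to F_{\xi(\eta)}$, which tends to $F_{\xi^K}$ as $\eta\to0$.

Finally, suppose $Dr(\xi^K)$ is onto. After $T_\eta$, each neuron changes by a relative amount $O(\int_{T_\eta}^t|r|)$ as long as this integral is small. During that time the bulk and the selected neurons give
$$\sum_i|\dot\theta_i|^2\ge c\Lambda|Qr|^2-Cm\varepsilon^6|r|^2+c|Pr|^2-C|Qr|^2\ge c'|r|^2 .$$
So $r$ decays exponentially, and the integral remains $O(\sqrt\eta)$ forever. The flow converges to an interpolant, and the preceding argument gives $\limsup_m\|f_{m,0}-F_{\xi(\eta)}\|=O(\sqrt\eta)$. Let $\eta\to0$. ∎

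## C Details of the phase transition

### C.1 Proof of Theorem 2

The endpoint of a regular path is determined by $Py$ and the finite sequence of peaks used. Peaks are isolated, so each value of $Py$ allows only countably many endpoints. It therefore allows only countably many outputs modulo linear functions.

Two $k$-neuron targets that differ by a linear function are equal, since both are bounded. By linear independence of tanh neurons [1, Appendix A], their parameters then agree up to permutations and signs. Thus the set $\mathcal E$ of parameters whose target is output by some regular path meets each fiber of
$$\theta^*\mapsto Pf_{\theta^*}(X)$$
in a countable set.

The set $\mathcal E$ is Lebesgue measurable, being a projection of the Borel set of parameters, seeds, peaks and orbit points that satisfy Definition 2 and output the target. The displayed map is analytic, with rank at most $n-d<R$. On an open set of full measure it has locally constant rank, so in local coordinates its fibers are parallel planes of positive dimension. Fubini's theorem shows that $\mathcal E$ is null. ∎

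### C.2 One neuron on a line

Fix three distinct positive numbers $x_0,x_1,x_2$, and put $g_s(x)=\tanh(sx)/x$. On functions of these three points, modulo constants, use the inner product
$$[A,B]=\sum_{i<i'}\pi_{ii'}\big(A(x_i)-A(x_{i'})\big)\big(B(x_i)-B(x_{i'})\big),$$
where the $\pi_{ii'}$ are nonnegative and at least two are positive. After division by $x$, removing a weighted least-squares linear fit gives a norm of this form. So does removing the linear function that interpolates at $x_0$.

**Lemma 5 (global convergence on a line).** *For $s>0$, the functions $1,g_s,\partial_sg_s$ are linearly independent on the three points. For the problem with $\varphi(s)=g_s$ and label $a^*g_{s^*}$, where $a^*,s^*>0$, the escape orbit from the origin in direction $(1/2,\sqrt3/2)$ converges to $(a^*,s^*)$.*

*Proof.* Let $\psi(t)=\tanh t-t\,\mathrm{sech}^2t$, which is positive for $t>0$. Then $\partial_xg_s=-\psi(sx)/x^2$. The function
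$$\frac{t\psi''(t)}{\psi'(t)}=1+\frac{2t}{\sinh2t}-2t\tanh t$$
is strictly decreasing. Hence $\psi'(vt)/\psi'(t)$ increases strictly in $t$ for $0<v<1$. Integrating over $v$ shows that $\chi(t)=t\psi'(t)/\psi(t)$ decreases strictly from $\chi(0^+)=3$ and stays positive.

Use $g_s$, which decreases in $x$, as the independent variable. As a function of $g_s$, the function $\partial_sg_s$ has slope $\chi(sx)/s$, so it is strictly convex. This proves the independence. Likewise $g_{s^*}$ has slope $\psi(s^*x)/\psi(sx)$, so it is strictly convex for $s^*>s$ and strictly concave for $s^*<s$.

Modulo $1$ and $g_s$, functions on three points form a line, with the second divided difference as coordinate. Set
$$h(s)=\frac{[\partial_sg_s,g_s]}{[g_s,g_s]},\qquad D(s)=[\partial_sg_s-h(s)g_s,\ g_{s^*}] .$$
It follows that $D(s)$ has the sign of $s^*-s$. Also $h(s)$ is an average of the slopes above, so $\chi(s\max_i x_i)/s\le h(s)\le3/s$. In particular, $|\varphi(s)|$ increases with $s$.

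The quartic form at the origin is $\frac13as^3[-x^2,a^*g_{s^*}]$, a positive multiple of $as^3$, so the stated direction is a peak. Along the escape orbit, the loss is below its value on the coordinate axes. Thus $a,s>0$ and $a|\varphi(s)|\le2a^*|\varphi(s^*)|$. Consequently $a\le2a^*$ whenever $s\ge s^*$.

The flow satisfies $\dot s=a\,(a^*D+h\dot a)$. Put $H(s)=\int_0^sdt/h(t)\ge s^2/6$ and $W=H(s)-a^2/2$. Then $\dot W=aa^*D/h$, and $W\to0$ as $t\to-\infty$. So $W$ increases only where $s<s^*$, and there $W<H(s^*)$. It decreases only where $s>s^*$, and there $W>-2a^{*2}$. Hence
$$-2a^{*2}\le W\le H(s^*).$$
This bounds $s$ when $s\ge s^*$ and bounds $a$ when $s\le s^*$. The orbit is therefore bounded. Its limit points are critical points with $a,s>0$. These satisfy $D(s)=0$, which forces $s=s^*$ and then $a=a^*$. ∎

### C.3 Proof of Theorem 3

We first construct exact data for an orthogonal reference target. We then tilt the data to steer the seeds, and finally flatten them so that the given target looks like the reference target.

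**Step 1: The reference data.** Changing signs of neurons, assume $a_l^*>0$. For $k\geq2$, choose $s_l>0$ such that $\max_ls_l^2<\lambda_{\min}(G)$ and $a_l^*/s_l^3$ is strictly decreasing in $l$. For $k=1$, take $s_1=|w_1^*|$. Let $V=\mathrm{span}(e_1,\dots,e_k)$ and $q_l=e_l/s_l$. The reference target has neurons $(a_l^*,s_le_l)$, and $\xi^j$ denotes its first $j$ neurons.

Let $\beta_0=(\tanh1+2\tanh2)/5$ be the least-squares slope of $\tanh$ on $\{1,2\}$. Let $t_0\in(1,2)$ solve $\tanh t_0=\beta_0t_0$. Take the following inputs, in this order:

1. the axis points $q_l,\ 2q_l,\ t_0q_l$ for $l\le k$;
2. the cross points $t_0(q_l\pm q_{l'})$ for $l<l'\le k$;
3. the points $t_0q_l+e_i$ for $l\le k<i\le d$;
4. the points $e_i$ for $k<i\le d$.

Their number is $3k+k(k-1)+(k+1)(d-k)=R+d$. Append copies of $0$ to reach length $\bar n$. Consider the first $n\ge R+k$ inputs. They span $\mathbb R^d$, and contain the first three groups and some number $N$ of points from the fourth.

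**Step 2: The intermediate minima.** Subtract from the reference target its first $j$ neurons and the linear function $\beta_0\sum_{l>j}a_l^*s_l\,e_l\cdot x$. By the choice of $t_0$, the result vanishes at every input except $q_l$ and $2q_l$ with $l>j$. By the choice of $\beta_0$, it is orthogonal to all linear functions on the data. So it equals $r(\xi^j)$.

It follows that $r(\xi^j)\cdot\Phi(a,w)$ is $a$ times a sum of functions of the single coordinates $w_l$, $j<l\le k$, each of which is $O(w_l^3)$. Therefore $\xi^j$ is a critical point of $L_j$, with Hessian $Dr^{\mathsf T}Dr$, and
$$U_{\xi^j}=a\sum_{j<l\le k}c_lw_l^3,\qquad c_l=\frac{(\tanh1-\beta_0)\,a_l^*}{s_l^3},\qquad c_1>\dots>c_k>0 .\tag{9}$$
For $j<k$, the loss is positive and $u^{j+1}=(\frac12,\frac{\sqrt3}2e_{j+1})$ is a peak. Since $U_{\xi^0}\le c_1|a||w|^3$, with equality at a positive value only on the first axis, its only maximizers on the sphere are $\pm u^1$.

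A kernel vector of $Dr(\xi^j)$ gives a function
$$\sum_{l\le j}\Big[\alpha_l\tanh(s_le_l\cdot x)-\tanh^2(s_le_l\cdot x)\,\omega_l\cdot x\Big]+\beta\cdot x\tag{10}$$
that vanishes on the data. Here $\alpha_l$ and $\omega_l/a_l^*$ are the variations of neuron $l$. Set $\omega_l=0$ for $l>j$, and evaluate (10) on the groups in turn.

* By Lemma 5, the axis points give $\alpha_l=\omega_l\cdot e_l=\beta\cdot e_l=0$ for $l\le j$, and $\beta\cdot e_l=0$ for $j<l\le k$.
* The cross points give $\omega_{l'}\cdot q_l\pm\omega_l\cdot q_{l'}=0$. So every $\omega_l$ is orthogonal to $V$.
* The third group gives $\tanh^2(t_0)\,\omega_l\cdot e_i=\beta\cdot e_i$ for all $l\le k<i$. Both sides vanish if $j<k$, by taking $l=k$. They also vanish if $e_i$ is an input.

Thus every $\xi^j$ is a nondegenerate local minimum of the problem restricted to $V$. It is nondegenerate for the full problem if $j<k$ or $n\ge R+d$. For $j=k$ and $n=R+d$, evaluation of (10) is an injective square linear map, hence onto. Deleting rows shows that $Dr(\xi^k)$ maps onto the range of $P$ whenever $n\le R+d$.

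**Step 3: The growth steps.** Restrict the weights to $V$, and let $\Delta$ be the reference target minus the network. Minimizing over the $V^\perp$ part of the linear fit gives
$$2L_j=\min_{\beta\in V}\Big[\sum_{x\in\mathcal B}(\Delta(x)-\beta\cdot x)^2+\Pi(D)\Big],\qquad D_l=\Delta(t_0q_l)-\beta\cdot t_0q_l .$$
Here $\mathcal B$ consists of the points $q_l$, $2q_l$ and the cross points, and $\Pi$ is a quadratic form. The axis points $t_0q_l$ contribute $|D|^2$ to $\Pi$. Each index $i$ for which $e_i$ is an input contributes $|D|^2-(\sum_lD_l)^2/(k+1)$. The other indices contribute nonnegative terms. So $\Pi(D)\ge(1+\frac N{k+1})|D|^2$.

If $k=1$, this is a problem of Lemma 5 for every $N\ge0$.

For general $k$, let $N\to\infty$. Uniformly in $d$, the restricted problems converge to the one with the constraint $D=0$. Its features are
$$\varphi(w)(x)=\tanh(w\cdot x)-\sum_{l\le k}\frac{s_l\,e_l\cdot x}{t_0}\tanh(t_0\,w\cdot q_l),\qquad x\in\mathcal B .$$
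The computation of Step 2 shows that each $\xi^j$ is a nondegenerate minimum for this problem too.

For $w\in\mathbb Re_l$, the vector $\varphi(w)$ is supported on $\{q_l,2q_l\}$. For general $w$, its values at these two points depend only on $w_l$ and are $O(w_l^3)$. Hence the plane $\{\xi=\xi^j,\ w\in\mathbb Re_{j+1}\}$ is invariant under the gradient flow of $L_{j+1}$. On it, the flow is that of Lemma 5. By uniqueness in Lemma 1, the escape orbit from $\xi^j$ along $u^{j+1}$ converges to $\xi^{j+1}$.

By Lemma 4(a), the same holds for the restricted problem whenever $N\ge N_0$, where $N_0$ depends only on the $a_l^*$ and $s_l$. Set $d_0=\max(2k,k+N_0)$ for $k\ge2$, and $d_0=1$ for $k=1$. From now on, $d\ge d_0$ and $R+d_0\le n\le\bar n$.

**Step 4: The waiting steps.** In the first waiting step, the seeds stay on the ray through $u^1$ and keep their order. The first seed blows up first. This settles $k=1$.

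For $k\ge2$, seeds on the first axis would be stationary in the later steps, so we tilt the data. Let $Sw=w+\iota(w_2+\dots+w_k)e_1$ for a small $\iota>0$. Replace each input $x$ by $S^{\mathsf T}x$, and each reference weight by $S^{-1}s_le_l$. The labels and $P$ are unchanged, and the features become $\varphi(Sw)$.

The nondegeneracy and surjectivity in Step 2 are unaffected, and the growth steps persist by Lemma 4(a). The forms (9) are unchanged for $j\ge1$. The form $U_{\xi^0}$ still has a unique pair of maximizing peaks $\pm u^1$. The Lagrange equations at $u^1$ give $w_l=\iota w_1+O(w_l^2)$ for $2\le l\le k$, so $w_l=\iota w_1+O(\iota^2)$. Hence $c_2w_2>\dots>c_kw_k>0$ at $u^1$.

At the start of waiting step $j=1$, the remaining seeds therefore have three properties in the coordinates $(a,w_{j+1},\dots,w_k)$:

* all coordinates are positive;
* $c_lw_l$ is strictly decreasing in $l$;
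* consecutive seeds satisfy $z_{i+1}\le\alpha_iz_i$ coordinatewise, with $\alpha_i<1$.

Assume these at a step $1\le j<k$. The other coordinates are constant, and
$$\dot a=\sum_{l>j}c_lw_l^3,\qquad \dot w_l=3ac_lw_l^2 .$$
Positive solutions increase and blow up in finite time. The system is cooperative and homogeneous, so comparison gives
$$z_{i+1}(t)\le\alpha_iz_i(\alpha_i^2t)\le\alpha_iz_i(t).$$
Thus the largest seed blows up strictly first.

All the quantities $1/(c_lw_l)$ have the same derivative $-3a$. Their order is preserved, and among the $w_l$ only $w_{j+1}$ can become unbounded. Since $3a^2-\sum_{l>j}w_l^2$ is conserved, the direction of the exploding seed tends to $u^{j+1}$. The three properties pass to step $j+1$.

So for every $\lambda$, the greedy path of the tilted problem restricted to $V$ is regular and ends at the tilted reference target.

**Step 5: The given target.** Let $w_l^\circ\in V$ be the tilted reference weights. For $k\ge2$ and small $\iota$, the matrix $G-(w_l^\circ\cdot w_{l'}^\circ)_{l,l'}$ is positive definite. Since $d\ge2k$, it is the Gram matrix of some vectors $w_l^\perp\in V^\perp$. This is the standard dilation of a Gram matrix. For $k=1$, put $w_1^\perp=0$.

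The vectors $w_l^\circ+w_l^\perp$ have Gram matrix $G$. Training is equivariant under orthogonal changes of input coordinates, so we may assume $w_l^*=w_l^\circ+w_l^\perp$. Then $E_0\theta^*$ is the tilted reference target.

Let $X^\circ$ be the tilted inputs and $\mathcal P$ their problem. Take any sequences $X_\nu\to X^\circ$, $\theta_\nu\to\theta^*$ and $0<\delta_\nu\to0$. Flatten each row $x$ of $X_\nu$ to $x_V+\delta_\nu x_{V^\perp}$, and label the flattened inputs by $f_{\theta_\nu}$. Flattening does not change the column space. The resulting problem is therefore $\mathcal P_\nu\circ E_{\delta_\nu}$, where $\mathcal P_\nu$ has inputs $X_\nu$ and target $E_{\delta_\nu}\theta_\nu$. Moreover, $\mathcal P_\nu\to\mathcal P$.

Fix $\lambda$. We claim that for large $\nu$ the greedy path is regular with $K=k$. The initial quartic forms converge to $U_{\xi^0}\circ E_0$, so their maximizing pair of peaks is unique and converges. The seeds thus converge uniformly.

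In each waiting step, Lemma 3 gives convergence of the blow-up time and limiting peak of the winning seed. The other seeds are uniformly bounded slightly beyond that time, so they converge uniformly by Grönwall's inequality. Each growth step before the last is covered by Lemma 4(a). For the last, there are two cases.

* If $n\ge R+d$, Lemma 4(a) applies. The point $E_{\delta_\nu}\theta_\nu$ has zero loss and tends to $E_0\theta^*$, so it is the unique nearby critical point. The path ends at $\theta_\nu$ and outputs $f_{\theta_\nu}$.
* If $n<R+d$, the surjectivity from Step 2 gives the gradient inequality required in Lemma 4(b). The path ends at a zero of the loss.

This proves the claim. For $n\le R+d$, surjectivity also persists at the endpoint.

By Fatou's lemma, the probability over $\lambda$ of these conclusions tends to one along every such sequence. Hence there are $\delta>0$, a neighborhood of $X^\circ$ and a neighborhood $\Theta$ of $\theta^*$ on which this probability is at least $p$, for each of the finitely many values of $n$. Let $\mathcal X$ be the image of the neighborhood of $X^\circ$ under flattening by $\delta$. It is open.

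Adding a linear function to the target leaves the greedy path unchanged and adds the same function to its output. So (i) follows from Theorem 1. Statement (ii) follows from Theorems 1 and 2. The assertion about training without stopping follows from the last part of Theorem 1. ∎
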